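\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ot}{\otimes}
\newcommand{\rA}{\mathrm A}
\newcommand{\rH}{\mathrm H}
\newcommand{\rI}{\mathrm I}
\newcommand{\rQ}{\mathrm Q}
\newcommand{\rV}{\mathrm V}
\newcommand{\tP}{\widetilde{\mathrm P}}
\newcommand{\bP}{\bar{\mathrm P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
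\newcommand{\ind}{\mathbf 1}

\title{A Short Proof of the Averaged Limit for Riemannian Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chang, Hu, Jiang and Qiao on averaged
randomized Newton iterates on a Riemannian manifold.  The hypotheses are
unchanged, and the linear representation, the shifted Gaussian limit, and the
limit for smooth functionals are all recovered.  One integral bounds the
accumulated steps.  The martingale central limit theorem then treats both the
leading noise and the centered errors, so no separate martingale inequality
or stopping argument is needed.  The theorem assumes that the reported
average is close to the mean of the iterate coordinates.  We also verify this
condition near the target, for the anchor and recursive averages together, by
Jensen's inequality.  The resulting deterministic bound replaces the Taylor
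expansions, the invariance calculation, and the moment and error recursions
used previously.
\end{abstract}

\section{Introduction}\label{sec:introduction}
The average of a slowly converging stochastic approximation sequence behaves,
to first order, like a sample mean of its noise
\citep{Ruppert1988,PolyakJuditsky1992}.  \citet[Theorem~3.1]{ChangEtAl2026}
establish this principle for Newton iterations on a manifold with a
randomized and inexact linear solver.  In their result the noise is the
centered product of the solver and the score, and an accumulated bias may
shift the limiting law.

Two estimates stand between the recursion and this conclusion.  The steps,
divided by their step sizes, must have a sum of smaller order than $\sqrt n$.
An average formed on the manifold must also agree with the average of the
coordinates up to $o_p(n^{-1/2})$.  The first estimate is the analytic content
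of the theorem.  The second is one of its hypotheses, which its authors verify
by separate arguments for two averaging rules.

We obtain each estimate from one elementary observation.  Let $u_k$ be the
coordinate of the $k$th iterate in the tangent space at the target, $\eta_k$
the step size, and $\bar u_n$ the coordinate of the reported average.  If
$\E\norm{u_k}^2\le K^2\eta_{k+1}$, then the steps whose step size is below
$1/t$ telescope to a vector of mean length at most $2K/\sqrt t$.  Integrating
over $t$ gives the first estimate.  For the second, the squared coordinate
distance to each point of the unit ball is convex along short retraction
curves near the target.  Jensen's inequality for this family of functions
gives, for both rules,
\begin{equation}\label{eq:average-bound}
 \norm{\bar u_n}^2
 +2\Bigl\lVert\bar u_n-\frac1n\sum_{k=1}^nu_k\Bigr\rVert
 \le\frac1n\sum_{k=1}^n\norm{u_k}^2 .
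\end{equation}
No lemma of \citet{ChangEtAl2026} is used.  Apart from calculus and basic
facts about convergence in law, the only input is the classical martingale
central limit theorem, whose conditions are among the hypotheses.

\subsection{Related work}\label{sec:related-work}
\citet{PolyakJuditsky1992} solve the linearized recursion and estimate the
resulting products of matrices.  The shortest arguments known to us instead
divide the recursion by the step size and sum by parts.  This route appears in
\citet{BachMoulines2011}, in \citet[Lemma~3.1]{AnHuo2026} for predictable
preconditioners, and in \citet[Proposition~D.1]{SuvorikovaEtAl2026} for linear
recursions.  \citet[Appendix~B.6.4]{ChangEtAl2026} also follow it, in the only
earlier proof of the present theorem that we know.  We keep the division by
the step size and their splitting of the direction into conditional means and
centered parts.  Our integral is summation by parts written in the standard
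layer cake form \citep{LiebLoss2001}, in which the boundary and interior terms
are bounded together.  A related Euclidean limit for sketched Newton methods
is due to \citet{DuEtAl2026}.

The closest geometric argument is that of \citet{TripuraneniEtAl2018}.  They
assume that the squared coordinate norm is convex along retraction curves and
deduce a second moment bound for the recursive average.  They then expand the
averaging recursion and sum its errors.  \citet{GuanEtAl2026} adopt the same
convexity assumption.  \citet{ChangEtAl2026} derive the needed convexity from
an interpolation bound for $C^2$ retractions and retain both stages.  Letting
the center of the squared norm vary makes the second stage unnecessary.  The
idea of locating a mean on a manifold through Jensen's inequality for many
convex functions comes from the convex barycenters of
\citet{EmeryMokobodzki1991}; see also \citet{GorineBelkhelfa2014}.  We have
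not seen \eqref{eq:average-bound} stated for retraction averages.

Section~\ref{sec:method} fixes the recursion and the notation.
Section~\ref{sec:theory} states the results and compares the two proofs.
Complete proofs are in Appendix~\ref{app:proofs}.

\section{Randomized Newton iterates and their averages}\label{sec:method}
We follow the notation of \citet{ChangEtAl2026}.  A tangent field $G$ on a
finite-dimensional Riemannian manifold $\M$ vanishes at the target $x_\star$,
and $E=T_{x_\star}\M$.  The retraction $R$ is a $C^2$ map near the zero
section of $T\M$, with $R_x(0)=x$ and $DR_x(0)=\rI$.  It defines the chart
$u(x)=R_{x_\star}^{-1}(x)$.  A smooth orthonormal frame
$\mathfrak e_x:E\to T_x\M$ with $\mathfrak e_{x_\star}=\rI$ defines the
isometries $\T_{x\to y}=\mathfrak e_y\mathfrak e_x^*$.  All these maps, and
the local inverses $R_x^{-1}$, are defined on a domain containing the compact
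closure of a neighborhood $U$ of $x_\star$.

Given a stochastic score $\widehat G_{k+1}$, a random linear solver
$\mathrm P_{k+1}$ on $T_{x_k}\M$, and an implementation error $e_{k+1}$, the
iteration is
\[
 x_{k+1}=R_{x_k}\bigl[-\eta_{k+1}
 \{\mathrm P_{k+1}\widehat G_{k+1}(x_k)+e_{k+1}\}\bigr],
 \qquad \eta_k=\eta_0k^{-\alpha},\quad \tfrac12<\alpha<1 .
\]
The theorem allows any reported average $\bar x_n$ that meets its conditions.
The two concrete rules are the anchor average, for a point $a\in U$, and the
recursive average:
\begin{align}
 \bar x_n&=R_a\Bigl\{\frac1n\sum_{k=1}^nR_a^{-1}(x_k)\Bigr\},
 \label{eq:anchor}\\
 \bar x_n&=R_{\bar x_{n-1}}\Bigl\{\frac1nR_{\bar x_{n-1}}^{-1}(x_n)\Bigr\},
 \qquad \bar x_1=x_1 .
 \label{eq:recursive}
\end{align}
Put $u_k=u(x_k)$, $\widetilde u_n=n^{-1}\sum_{k=1}^nu_k$, and
$\bar u_n=u(\bar x_n)$, with $\bar u_n=0$ if $\bar x_n$ is outside the chart.

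As in the original statement, all sequences are adapted to a filtration
$(\F_k)$, and the moments appearing in the conditions are finite.  We write
$\E_k=\E(\,\cdot\mid\F_k)$ and $\sum_{k<n}=\sum_{k=0}^{n-1}$.  The symbols $*$
and $\ot$ denote the adjoint and the outer product, and $C$ is a deterministic
constant.  For two random sequences in $E$,
\[
 y_k\equiv y_k'\qquad\text{means}\qquad
 n^{-1/2}\sum_{k<n}(y_k-y_k')\pto0 .
\]
This equivalence relation is preserved by sums and by fixed linear maps.

\section{Local limit and online averaging}\label{sec:theory}
\subsection{Conditions and linear representation}\label{sec:conditions}
Conditions (C1)--(C5) regroup Assumptions B.1--B.7 of \citet{ChangEtAl2026}.

\paragraph{(C1) Field and score.}
The point $x_0$ is deterministic, and every $x_k$ belongs to $U$ almost
surely.  The probability that $\bar x_n$ is in the chart tends to one.  On
$U$ we have $\norm{G(x)}\le C\norm{u(x)}$ and
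$\T_{x\to x_\star}G(x)=\rH u(x)+r_G(x)$, with $\rH$ invertible and
$r_G(x)=o(\norm{u(x)})$ as $x\to x_\star$.  With $g_k=\rH u_k+r_G(x_k)$,
\[
 \T_{x_k\to x_\star}\widehat G_{k+1}(x_k)=g_k+\xi_{k+1}+q_{k+1},
 \qquad \E_k\xi_{k+1}=\E_kq_{k+1}=0 .
\]

\paragraph{(C2) Solver.}
Let $\tP_{k+1}=\T_{x_k\to x_\star}\mathrm P_{k+1}\T_{x_\star\to x_k}$,
$\Pi_k=\E_k\tP_{k+1}$, and
\[
 \zeta_{k+1}=\tP_{k+1}\xi_{k+1}-\E_k(\tP_{k+1}\xi_{k+1}),\qquad
 \chi_{k+1}=\tP_{k+1}q_{k+1}-\E_k(\tP_{k+1}q_{k+1}).
\]
For some deterministic invertible $\bP$, the spectrum of $\rA=\bP\rH$ lies in
the open right half plane, and
\begin{gather}
 \E_k\norm{\tP_{k+1}}_{\op}^2\le C,\qquad
 \E_k\norm{\chi_{k+1}}^2\le C\norm{u_k}^2,
 \label{eq:solver-moments}\\
 (\Pi_k-\bP)\rH u_k\equiv0,\qquad \Pi_kr_G(x_k)\equiv0 .
 \label{eq:solver-drift}
\end{gather}

\paragraph{(C3) Implementation and geometric errors.}
Let $\widetilde e_{k+1}=\T_{x_k\to x_\star}e_{k+1}$, and define the centered
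error and the total conditional bias by
\[
 \nu_{k+1}=\widetilde e_{k+1}-\E_k\widetilde e_{k+1},\qquad
 \beta_{k+1}=\E_k\{\tP_{k+1}(\xi_{k+1}+q_{k+1})+\widetilde e_{k+1}\}.
\]
In the chart, the iteration takes the form
\begin{equation}\label{eq:recursion}
 u_{k+1}=u_k-\eta_{k+1}\bigl\{\tP_{k+1}(g_k+\xi_{k+1}+q_{k+1})
 +\widetilde e_{k+1}-c_{k+1}-d_{k+1}\bigr\},
\end{equation}
where $\E_kc_{k+1}=0$ and, for some deterministic $b\in E$,
\begin{equation}\label{eq:errors}
 \frac1n\sum_{k<n}\E_k\bigl(\norm{\nu_{k+1}}^2+\norm{c_{k+1}}^2\bigr)\pto0,
 \qquad d_{k+1}\equiv0,\qquad
 \frac1{\sqrt n}\sum_{k<n}\beta_{k+1}\pto b .
\end{equation}

\paragraph{(C4) State and noise.}
We have $\E\norm{u_k}^2\le C\eta_k$.  There is a deterministic $\rQ\succeq0$
such that, for all $\epsilon>0$,
\begin{equation}\label{eq:noise}
 \frac1n\sum_{k<n}\E_k(\zeta_{k+1}\ot\zeta_{k+1})\pto\rQ,\qquad
 \frac1n\sum_{k<n}\E_k\bigl[\norm{\zeta_{k+1}}^2
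 \ind\{\norm{\zeta_{k+1}}>\epsilon\sqrt n\}\bigr]\pto0 .
\end{equation}

\paragraph{(C5) Reported average.}
The reported average obeys $\sqrt n(\bar u_n-\widetilde u_n)\pto0$.

\begin{theorem}[Chang, Hu, Jiang and Qiao]\label{thm:main}
Under (C1)--(C5),
\begin{equation}\label{eq:representation}
 \sqrt n\,R_{x_\star}^{-1}(\bar x_n)
 =-\rA^{-1}\frac1{\sqrt n}\sum_{k=1}^n\zeta_k-\rA^{-1}b+o_p(1).
\end{equation}
With $\rV=\rA^{-1}\rQ(\rA^*)^{-1}$, it follows that
\begin{equation}\label{eq:clt}
 \sqrt n\,R_{x_\star}^{-1}(\bar x_n)\dto N_E(-\rA^{-1}b,\rV),
\end{equation}
and every $C^1$ map $\psi:\M\to\R^p$ satisfies
\begin{equation}\label{eq:delta}
 \sqrt n\{\psi(\bar x_n)-\psi(x_\star)\}\dto
 N_p\bigl(-D\psi_{x_\star}\rA^{-1}b,\,
 D\psi_{x_\star}\rV D\psi_{x_\star}^*\bigr).
\end{equation}
\end{theorem}

The solver may depend on the current score, $\rQ$ may be singular, and $b$ may
be nonzero.  The proof consists of the two relations
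\begin{equation}\label{eq:chain}
 0\equiv\frac{u_k-u_{k+1}}{\eta_{k+1}}
 \equiv\rA u_{k+1}+\zeta_{k+1}+\beta_{k+1}.
\end{equation}
The first comes from the integral described in the introduction.  The second
is the recursion after its centered errors have been discarded, which the
martingale central limit theorem with covariance zero permits.  Given the
second relation, the first is equivalent to \eqref{eq:representation}, so it
is exactly the estimate that the theorem requires.  The details are in
Appendix~\ref{app:main}.

The argument uses neither the power form of the step sizes nor stability of
the drift.

\begin{corollary}\label{cor:steps}
Theorem~\ref{thm:main} remains true if $\rA$ is only invertible and
$(\eta_k)_{k\ge1}$ is any positive, deterministic, nonincreasing sequence with
$\eta_k\to0$ and $k\eta_k\to\infty$, provided the state bound in (C4) is read
as $\E\norm{u_k}^2\le C\eta_{k+1}$ for $k\ge0$.
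\end{corollary}

This includes the capped and shifted schedules in the simulations of
\citet{ChangEtAl2026}.  Stability and the decay exponent still matter when
one checks (C1)--(C5) in a model.

\subsection{One inequality for both averages}\label{sec:averages}
Condition (C5) is a hypothesis, so the proof of Theorem~\ref{thm:main} does
not depend on this subsection.  To apply the theorem to \eqref{eq:anchor} or
\eqref{eq:recursive}, however, the condition must be checked.  A
deterministic statement suffices.

\begin{proposition}\label{prop:average}
There is $r>0$, depending only on $\M$, $R$ and $x_\star$, for which the ball
$B=\{R_{x_\star}(v):\norm v\le r\}$ has the following property.  For every $n$
and all points $a,x_1,\ldots,x_n\in B$, the averages \eqref{eq:anchor} and
\eqref{eq:recursive} are well defined, lie in $B$, and satisfy
\eqref{eq:average-bound}.
\end{proposition}

Suppose the working neighborhood is small enough that $U\subset B$.  For the
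polynomial step sizes, the state bound and \eqref{eq:average-bound} give
\[
 \sqrt n\,\E\norm{\bar u_n-\widetilde u_n}
 \le\frac C{2\sqrt n}\sum_{k=1}^n\eta_k=O(n^{1/2-\alpha})\longrightarrow0,
\]
which proves (C5) for both rules.  A sufficiently small $U$ is also the
standing convention of \citet{ChangEtAl2026}, although their anchor lemma
itself is phrased through chart regularity and names no radius.

Since the proposition holds for arbitrary points of $B$, it also covers an
average restarted after burn-in and an anchor chosen from the path, as in
\citet{ChangHuLiu2026}.  It is proved in Appendix~\ref{app:average}.

\subsection{Comparison with the original proof}\label{sec:comparison}
The proof section of \citet{ChangEtAl2026} contains six lemmas.  Four enter
the proof of the theorem and two verify (C5).  Table~\ref{tab:comparison}
records what takes their place.  In the first three rows the classical plan is
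unchanged, and the saving is in the number of estimates and tools.  In the
last two rows the argument is different.

\begin{table}[!ht]
\centering\small
\caption{The six lemmas of the original proof and their replacements.}
\label{tab:comparison}
\begin{tabular}{l>{\raggedright\arraybackslash}p{0.42\textwidth}
 >{\raggedright\arraybackslash}p{0.28\textwidth}}
\toprule
Task & Original argument & Present argument\\
\midrule
Accumulated steps
 & Separate bounds for initial, terminal and interior terms; mean value
   theorem and a power sum
 & One integral, \eqref{eq:integral}\\
\addlinespace
Centered errors
 & Lenglart's inequality, or stopping, for an auxiliary martingale
 & The limit theorem already needed for $\zeta_k$\\
\addlinespace
Collecting terms
 & Two lemmas with three auxiliary sequences
 & One display, \eqref{eq:split}\\
\midrule
Anchor average
 & Taylor expansions of a chart transition and its inverse, with moment
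   bounds
 & Jensen's inequality, \eqref{eq:jensen}\\
\addlinespace
Recursive average
 & Green kernel bound, invariance calculation, moment recursion and error
   recursion
 & The same inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}
The averaged limit for randomized Newton iterates follows from one integral
estimate and the martingale central limit theorem.  Near the target, convexity
carries it to both online averages without expanding either rule.  The state
rate and the accumulated error conditions remain hypotheses, as they are in
the original theorem.  We have not revisited the sufficient conditions for
them or the results on covariance estimation.

\section*{AI use statement}
An AI model produced the text and the proofs of this note.

\begin{thebibliography}{99}
\bibitem[An and Huo(2026)]{AnHuo2026}
S.~An and X.~Huo.
When does dynamic preconditioning preserve the Polyak-Ruppert CLT?  A
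stabilization threshold.  arXiv:2604.23498, 2026.

\bibitem[Bach and Moulines(2011)]{BachMoulines2011}
F.~Bach and E.~Moulines.
Non-asymptotic analysis of stochastic approximation algorithms for machine
learning.  In \emph{Advances in Neural Information Processing Systems 24},
2011.

\bibitem[Chang et~al.(2026a)]{ChangEtAl2026}
X.~Chang, Q.~Hu, Y.~Jiang, and N.~Qiao.
Riemannian Newton methods with statistical inference.  arXiv preprint,
November 2026a.

\bibitem[Chang et~al.(2026b)]{ChangHuLiu2026}
X.~Chang, Q.~Hu, and Y.~Liu.
Self-normalized inference from Riemannian stochastic gradient paths.
arXiv:2611.01035, 2026b.

\bibitem[Du et~al.(2026)]{DuEtAl2026}
X.~Du, E.~Rebrova, M.~Derezi\'nski, and S.~Na.
Inference for Newton methods with accelerated sketch-and-project via random
scaling.  arXiv:2609.12421, 2026.

\bibitem[\'Emery and Mokobodzki(1991)]{EmeryMokobodzki1991}
M.~\'Emery and G.~Mokobodzki.
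Sur le barycentre d'une probabilit\'e dans une vari\'et\'e.  In
\emph{S\'eminaire de Probabilit\'es XXV}, Lecture Notes in Mathematics 1485,
pages 220--233.  Springer, 1991.

\bibitem[Gorine and Belkhelfa(2014)]{GorineBelkhelfa2014}
M.~Gorine and M.~Belkhelfa.
Majorations asymptotiques du barycentre convexe d'une mesure de probabilit\'e
sur les espaces homog\`enes $S^2\times\R$, $H^2\times\R$ et l'espace de
Heisenberg $H_3$.  \emph{C.~R. Acad. Sci. Paris, Ser.~I}, 352:245--249, 2014.

\bibitem[Guan et~al.(2026)]{GuanEtAl2026}
J.~Guan, L.~Jiang, and S.~Na.
Online covariance estimation for averaged stochastic gradient descent on
Riemannian manifolds.  arXiv:2610.33419, 2026.

\bibitem[Hall and Heyde(1980)]{HallHeyde1980}
P.~Hall and C.~C. Heyde.
\emph{Martingale Limit Theory and Its Application}.  Academic Press, 1980.

\bibitem[Lieb and Loss(2001)]{LiebLoss2001}
E.~H. Lieb and M.~Loss.
\emph{Analysis}.  American Mathematical Society, second edition, 2001.

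\bibitem[Polyak and Juditsky(1992)]{PolyakJuditsky1992}
B.~T. Polyak and A.~B. Juditsky.
Acceleration of stochastic approximation by averaging.
\emph{SIAM Journal on Control and Optimization}, 30:838--855, 1992.

\bibitem[Robbins and Siegmund(1971)]{RobbinsSiegmund1971}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some
applications.  In \emph{Optimizing Methods in Statistics}, pages 233--257.
Academic Press, 1971.

\bibitem[Ruppert(1988)]{Ruppert1988}
D.~Ruppert.
Efficient estimations from a slowly convergent Robbins-Monro process.
Technical report, Cornell University, 1988.

\bibitem[Suvorikova et~al.(2026)]{SuvorikovaEtAl2026}
A.~Suvorikova, E.~Gladin, D.~Dvinskikh, A.~Agafonov, M.~Alkousa, Y.~Dorn,
V.~Matyukhin, and A.~Gasnikov.
Clipped or unclipped?  Finite-sample trade-offs for averaged SGD under
heavy-tailed noise.  arXiv:2609.32962, 2026.

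\bibitem[Tripuraneni et~al.(2018)]{TripuraneniEtAl2018}
N.~Tripuraneni, N.~Flammarion, F.~Bach, and M.~I. Jordan.
Averaging stochastic gradient descent on Riemannian manifolds.  In
\emph{Conference on Learning Theory}, 2018.  arXiv:1802.09128.
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of the main theorem}\label{app:main}
We use the martingale central limit theorem in the following form, which is
Corollary~3.1 of \citet{HallHeyde1980} combined with the Cram\'er-Wold device.
\begin{quote}
If square integrable martingale differences $y_k$ in $E$ satisfy
\eqref{eq:noise} in place of $\zeta_k$, for some deterministic and possibly
singular $\rQ\succeq0$, then $n^{-1/2}\sum_{k=1}^ny_k\dto N_E(0,\rQ)$.
\end{quote}
Both averages in \eqref{eq:noise} are bounded in norm by the average of the
conditional second moments.  Convergence in law to zero is convergence in
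probability, so the case $\rQ=0$ reads
\begin{equation}\label{eq:zero}
 \E_ky_{k+1}=0\quad\text{and}\quad
 \frac1n\sum_{k<n}\E_k\norm{y_{k+1}}^2\pto0
 \qquad\Longrightarrow\qquad y_{k+1}\equiv0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $u_0$ is deterministic and $\eta_k\le2\eta_{k+1}$, (C4) gives a constant
$K$ with $\E\norm{u_k}^2\le K^2\eta_{k+1}$ for all $k\ge0$.

\emph{Accumulated steps.}
For $0<t<1/\eta_n$, let $j(t)$ be the least $k\ge0$ with $\eta_{k+1}<1/t$.
Then $j(t)<n$, and every $k\ge j(t)$ has $\E\norm{u_k}\le K/\sqrt t$.  For
$k<n$, write $1/\eta_{k+1}=\int_0^{1/\eta_n}\ind\{k\ge j(t)\}\,dt$ and
telescope under the integral:
\begin{equation}\label{eq:integral}
 \E\Bigl\lVert\sum_{k<n}\frac{u_k-u_{k+1}}{\eta_{k+1}}\Bigr\rVert
 =\E\Bigl\lVert\int_0^{1/\eta_n}(u_{j(t)}-u_n)\,dt\Bigr\rVert
 \le\int_0^{1/\eta_n}\frac{2K}{\sqrt t}\,dt
 =\frac{4K}{\sqrt{\eta_n}} .
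\end{equation}
This is $o(\sqrt n)$ because $n\eta_n\to\infty$, which proves the first
relation in \eqref{eq:chain}.

\emph{The recursion.}
The sequences $(\tP_{k+1}-\Pi_k)g_k$, $\chi_{k+1}$, $\nu_{k+1}$ and $c_{k+1}$
are martingale differences, and \eqref{eq:zero} applies to each of them.  For
the last two this is assumed in \eqref{eq:errors}.  For the first two, (C1)
and \eqref{eq:solver-moments} bound the conditional second moment by a
constant times $\norm{u_k}^2$, whose expectation tends to zero.  Hence
\eqref{eq:recursion}, the definitions of $\zeta,\chi,\nu,\beta$, and
$d_{k+1}\equiv0$ give
\begin{equation}\label{eq:split}
\begin{split}
 \frac{u_k-u_{k+1}}{\eta_{k+1}}
 &=\tP_{k+1}g_k+\zeta_{k+1}+\beta_{k+1}
   +\chi_{k+1}+\nu_{k+1}-c_{k+1}-d_{k+1}\\
 &\equiv\Pi_kg_k+\zeta_{k+1}+\beta_{k+1}.
\end{split}
\end{equation}
Here $\Pi_kg_k\equiv\rA u_k\equiv\rA u_{k+1}$, by \eqref{eq:solver-drift} and
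$(u_n-u_0)/\sqrt n\pto0$.  This proves the second relation in
\eqref{eq:chain}.

\emph{The limit.}
By \eqref{eq:chain} and the bias limit in \eqref{eq:errors},
$\rA\sqrt n\,\widetilde u_n+n^{-1/2}\sum_{k=1}^n\zeta_k+b\pto0$.  Multiplying
by $\rA^{-1}$ and using (C5) yields \eqref{eq:representation}.  The martingale
central limit theorem for $\zeta_k$ and Slutsky's lemma yield \eqref{eq:clt}.
Finally, $\psi(\bar x_n)=(\psi\circ R_{x_\star})(\bar u_n)$ with probability
tending to one, and $\psi\circ R_{x_\star}$ has derivative $D\psi_{x_\star}$
at the origin.  The delta method yields \eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
The bound in the first sentence of the preceding proof is now assumed.  The
rest of that proof uses $\rA$ only as an invertible operator.  It uses the
step sizes only through their monotonicity and the limits $\eta_n\to0$ and
$n\eta_n\to\infty$.
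\end{proof}

\subsection{Convexity proof of the averaging inequality}\label{app:average}
\begin{proof}[Proof of Proposition~\ref{prop:average}]
For $z\in E$ with $\norm z\le1$, put $\phi_z(x)=\norm{u(x)-z}^2$.  The
function $\phi_z\{R_x(\mathfrak e_xw)\}$ is $C^2$ in $(x,w,z)$ for $(x,w)$
near $(x_\star,0)$.  At $x=x_\star$ it equals $\norm{w-z}^2$, whose Hessian in
$w$ is $2\rI$ for every $z$.  By continuity, and compactness of the unit ball,
there are a neighborhood $O$ of $x_\star$ and $\rho>0$ such that this Hessian
is positive definite whenever $x\in O$, $\norm w\le\rho$ and $\norm z\le1$.
For these $x$ and $z$, the function $\phi_z\circ R_x$ is therefore convex on
the ball of radius $\rho$ in $T_x\M$.

By the inverse function theorem, $R_x^{-1}(y)$ is defined and jointly
continuous near $(x_\star,x_\star)$, and it vanishes when $x=y$.  Choose $r$
so small that $B$ lies in $O$ and in the chart, and
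$\norm{R_x^{-1}(y)}\le\rho$ for all $x,y\in B$.  For $x,y_1,\ldots,y_m\in B$
and nonnegative weights $\lambda_i$ with sum one, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \phi_z\Bigl(R_x\Bigl\{\sum_i\lambda_iR_x^{-1}(y_i)\Bigr\}\Bigr)
 \le\sum_i\lambda_i\phi_z(y_i).
\end{equation}
The choice $z=0$ shows that the point on the left belongs to $B$.

The anchor average is the case $x=a$, $y_i=x_i$, $\lambda_i=1/n$.  One step of
the recursive average is the case $x=y_1=\bar x_{n-1}$, $y_2=x_n$,
$\lambda_2=1/n$.  By induction that average stays in $B$ and satisfies
$n\phi_z(\bar x_n)\le(n-1)\phi_z(\bar x_{n-1})+\phi_z(x_n)$.  Both rules thus
obey $\phi_z(\bar x_n)\le n^{-1}\sum_{k=1}^n\phi_z(x_k)$.  After the squares
are expanded, this says
\[
 \norm{\bar u_n}^2+2\ip{z}{\widetilde u_n-\bar u_n}
 \le\frac1n\sum_{k=1}^n\norm{u_k}^2 .
\]
Maximizing over $\norm z\le1$ gives \eqref{eq:average-bound}.
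\end{proof}

\subsection{A direct check of the zero covariance case}\label{app:zero}
This subsection is not needed above.  It shows that \eqref{eq:zero} is
elementary, so that the representation \eqref{eq:representation} can be proved
without any central limit theorem.  We use the discounting device of
\citet{RobbinsSiegmund1971}.  Put $Y_k=\sum_{i<k}y_{i+1}$,
$v_k=\E_k\norm{y_{k+1}}^2$ and $W_k=\sum_{i<k}v_i$.  For fixed $n$,
\[
 \E_k\bigl(n+\norm{Y_{k+1}}^2\bigr)=n+\norm{Y_k}^2+v_k
 \le\bigl(n+\norm{Y_k}^2\bigr)e^{v_k/n}.
\]
Since $W_{k+1}$ is $\F_k$-measurable, $(n+\norm{Y_k}^2)e^{-W_k/n}$ is a
supermartingale in $k$ with initial value $n$.  At $k=n$ this gives
\[
 \E\bigl\{n^{-1}\norm{Y_n}^2e^{-W_n/n}\bigr\}\le1-\E e^{-W_n/n}.
\]
If $W_n/n\pto0$, the right side tends to zero by bounded convergence, while
$e^{-W_n/n}\pto1$.  Hence $Y_n/\sqrt n\pto0$.

\end{document}
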